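# Policy Optimization without Closure: Soft Actor-Critic under Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for policy mirror descent with general function approximation assume that the policy class can fit every target the algorithm generates. We show that for Soft Actor-Critic (SAC) it suffices to approximate the entropy-regularized *optimal* policies. Suppose the transition operator is bounded from $L_p$ to $L_2$ of the initial distribution for some $p<2$; pushforward concentrability gives $p=1$. Then SAC with a decreasing temperature finds a near-optimal policy from polynomially many trajectories, for an arbitrary finite policy class and with no value function class. Under pushforward concentrability it converges linearly and matches the best policy in the class to leading order. The threshold is sharp: at $p=2$, even with bounded distribution mismatch, every algorithm needs $2^{\Omega(\sqrt H)}$ trajectories, where $H$ is the effective horizon. We also show that realizing a single regularized optimal policy suffices for SAC in finite-horizon problems, and for online exploration in pushforward-coverable MDPs.

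## 1 Introduction

Many practical reinforcement learning methods alternate between evaluating a policy and fitting a parametrized actor to an improved target. Examples are SAC (Haarnoja et al., 2018) and Mirror Descent Policy Optimization (Tomar et al., 2022). Their theory is built on policy mirror descent (PMD). Linear convergence of PMD is known for tabular policies (Xiao, 2022), log-linear policies (Yuan et al., 2023) and general parametrizations (Alfano et al., 2023). Xiong, Fazel and Xiao (2024) extended it to the actor losses used in practice with Dual Approximation Policy Optimization (DAPO), and identified SAC as a special case.

With function approximation, these results rest on *closure*: whatever policy the algorithm reaches, the class is assumed to fit the next target. This is an assumption about the algorithm's own iterates, and enlarging the class can destroy it. One would prefer *realizability*, which asks only that the class contain the solution.

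For the ordinary optimal policy, realizability is known to be insufficient. Answering a question of Krishnamurthy, Li and Sekhari (2025), Li (2026) proved an $\exp(\Omega(\sqrt H))$ sample complexity lower bound for horizon $H$. It holds even with an exploratory reset distribution that has bounded pushforward concentrability.

In this paper, we show that the answer changes when the class realizes the *entropy-regularized* optimal policy, and that SAC already exploits this. If the class approximates the regularized optimal policies along a temperature schedule, and the transitions smooth functions even slightly, then SAC converges globally (Theorem 4.2). Its sample complexity is polynomial and independent of the number of states (Corollary 4.3). Under pushforward concentrability, its final regularized error is that of the best policy in the class, with leading constant one (Theorem 4.4). To our knowledge, these are the first polynomial guarantees for a standard policy optimization method over an arbitrary class whose only representation assumption is realizability.

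The mechanism is the following. A policy at distance $x$ from the regularized optimum has value error of order $x^2$. The next SAC target is therefore much closer to the optimum than the current policy is, and a class that fits the optimum also fits that target. Closure along the iterates becomes a conclusion of the analysis.

In addition, we examine which assumptions are needed. One temperature suffices for SAC in finite-horizon problems (Theorem 4.5). With an optimistic algorithm, one temperature suffices in discounted problems too, without an exploratory initial distribution (Theorem 4.6). Smoothing, on the other hand, cannot be replaced by bounded distribution mismatch, whatever the algorithm (Theorem 5.1).

## 2 Preliminaries

This section fixes notation and collects basic facts about entropy regularization.

### 2.1 Markov Decision Processes

An MDP has a finite state space $\mathcal S$, a set of $A\ge2$ actions, a transition kernel $P$, costs $c(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A policy $\pi$ assigns an action distribution $\pi_s$ to each state. The learner samples trajectories from an initial distribution $\rho$, which has full support except in Theorem 4.6.

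For $f:\mathcal S\to\mathbb R$, let $\|f\|_p=(\mathbb E_\rho|f|^p)^{1/p}$ and

$$Pf(s,a)=\mathbb E_{s'\sim P(\cdot|s,a)}f(s'),\qquad P_\pi f(s)=\mathbb E_{a\sim\pi_s}Pf(s,a),\qquad \bar Pf(s)=\max_aPf(s,a).$$

The visitation distribution is $d^\pi_\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\pi^t$, so $d^\pi_\rho\ge\rho/H$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^A$ and $\mathrm{Ent}$ for Shannon entropy.

### 2.2 Entropy Regularization

For a temperature $\tau\ge0$, define

$$V^\pi_\tau(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\big(c(s_t,a_t)-\tau\,\mathrm{Ent}(\pi_{s_t})\big)\,\Big|\,s_0=s\Big],\qquad q^\pi_\tau=c+\gamma PV^\pi_\tau .$$

Let $V^\star_\tau$ and $q^\star_\tau$ be the minima over all policies. The unregularized objective is $V^\pi_\rho=\mathbb E_\rho V_0^\pi$, with minimum $V_\rho^\star$. For $\tau>0$, the optimal policy $\pi^\star_\tau$ is unique and satisfies (Nachum et al., 2017)

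$$q^\star_\tau(s,a)+\tau\log\pi^\star_\tau(a|s)=V^\star_\tau(s)\quad\text{for all }s,a.\tag{1}$$

We measure suboptimality in units of the temperature:

$$u^\pi_\tau=\frac{V^\pi_\tau-V^\star_\tau}{\tau},\qquad \delta_\tau(\pi)=\mathbb E_\rho u^\pi_\tau,\qquad g^\pi_\tau(s)=D_{\rm KL}(\pi_s\,\|\,\pi^\star_{\tau,s}).$$

The following facts are standard; see, e.g., Mei et al. (2020) for (a). A proof is included in Appendix B.

**Lemma 2.1.** *For every policy $\pi$ and $\tau>0$:*

- (a) $u^\pi_\tau=\sum_{t\ge0}\gamma^tP_\pi^tg^\pi_\tau$ *and* $0\le g^\pi_\tau\le u^\pi_\tau\le H(1/\tau+\log A)$.
- (b) $q^\pi_\tau-q^\star_\tau=\tau\gamma Pu^\pi_\tau$.
- (c) *If* $0\le\tau'\le\tau$, *then* $V^\pi_{\tau'}-V^\star_{\tau'}\le\tau u^\pi_\tau+(\tau-\tau')H\log A$.

## 3 Policy Optimization with a Realizable Actor

Let $\Pi$ be any set of policies, such as those computed by a neural network. We assume neither convexity nor smoothness, and parameters may be shared across states. Algorithm 1 is the SAC iteration in the form studied by Xiong et al. (2024), with a temperature that may decrease.

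> **Algorithm 1: SAC with a temperature schedule**
>
> **Input:** class $\Pi$, temperatures $\tau_0\ge\tau_1\ge\cdots$, and a policy $\pi^{(0)}$ (uniform unless stated otherwise).
>
> **For** $k=0,\dots,K-1$:
>
> 1. Compute an estimate $\widehat q^{(k)}$ of $q^{(k)}:=q_{\tau_k}^{\pi^{(k)}}$.
> 2. For a training distribution $\nu^{(k)}$, let $\pi^{(k+1)}\in\Pi$ approximately minimize
> $$L_k(\pi)=\mathbb E_{s\sim\nu^{(k)}}\Big[D_{\rm KL}\Big(\pi_s\,\Big\|\,\exp\big(-\widehat q^{(k)}_s/\tau_k\big)/Z_s^{(k)}\Big)\Big],$$
> where $Z^{(k)}_s$ is the normalizing constant.

### 3.1 Instantiations of SAC

**SAC with a fitted critic.** The critic is obtained by least-squares regression of sampled returns on a function class. We will need this class to approximate only $q^\star_{\tau_k}$.

**SAC-MC.** Up to a term independent of $\pi$, the loss $L_k$ is affine in the critic, so sampled returns can be used directly. Take $\nu^{(k)}=\rho$. Draw $s_0\sim\rho$ and a uniform action $a_0$. Then follow $\pi^{(k)}$ until an independent time $t\ge1$ with law $(1-\gamma)\gamma^{t-1}$. The variable

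$$Y=c(s_0,a_0)+\gamma H\big(c(s_t,a_t)-\tau_k\mathrm{Ent}(\pi^{(k)}_{s_t})\big)$$

has conditional mean $q^{(k)}(s_0,a_0)$. SAC-MC draws $n$ such trajectories per iteration and minimizes over $\Pi$ the sample average of

$$A\,\pi(a_0|s_0)\,Y/\tau_k-\mathrm{Ent}(\pi_{s_0}).\tag{2}$$

### 3.2 Comparison with DAPO and AMPO

Xiong et al. (2024) show that Step 2 is the regularized DAPO-KL update with step size $1/\tau_k$. Their bounds contain the *attained value* of the actor loss, as do those of Alfano et al. (2023) for the squared loss of Approximate Mirror Policy Optimization (AMPO). Such bounds are informative only if the class fits each target. We require only that the loss be close to its *minimum over the class*, and assume nothing about the size of that minimum.

The SAC theorem of Xiong et al. also assumes bounded ratios between policies. It needs a step size of at most $1/(\tau\vartheta_\rho)$, where $\vartheta_\rho$ is a mismatch coefficient, so it covers the SAC step itself only when $\vartheta_\rho=1$. We need neither restriction. In exchange, we impose a smoothing condition on the transitions and use a decreasing temperature.

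## 4 Convergence Analysis

We first analyze Algorithm 1 with a temperature schedule and then turn to a single temperature.

### 4.1 Analysis of SAC

We use three assumptions, each required at every iteration $k$.

**(A1)** The actor and the critic satisfy

$$L_k(\pi^{(k+1)})\le\inf_{\pi\in\Pi}L_k(\pi)+\epsilon_{\rm actor},$$

$$\mathbb E_{\nu^{(k)}}\big|\widehat q^{(k)}_s-q^{(k)}_s\big|^2\le2\,\mathbb E_{\nu^{(k)}}\big|q^\star_{\tau_k,s}-q^{(k)}_s\big|^2+\tau_k^2\,\epsilon_{\rm critic}.$$

**(A2)** There are $p\in[1,2)$ and $C\ge1$ such that $\|\bar Pf\|_2\le C\|f\|_p$ for all $f\ge0$, and $\rho/H\le\nu^{(k)}\le C\rho$.

**(A3)** Some $\pi\in\Pi$ has $\delta_{\tau_k}(\pi)\le\epsilon_{\rm app}$.

Assumption (A1) asks the critic to fit $q^{(k)}$ roughly as well as $q^\star_{\tau_k}$ does. Any accurate critic satisfies it. So does regression with excess risk at most $\tau_k^2\epsilon_{\rm critic}/2$ over a class that approximates $q^\star_{\tau_k}$ with mean squared error $\tau_k^2\epsilon_{\rm critic}/4$.

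Assumption (A3) is approximate realizability. It does not refer to the iterates, and it is preserved when the class is enlarged.

Assumption (A2) says that one transition improves integrability. The choice $\nu^{(k)}=\rho$ is always allowed. Three examples follow.

- *Pushforward concentrability* means $P(\cdot|s,a)\le C\rho$ for all $s,a$. It gives (A2) with $p=1$. Every visitation distribution then lies between $\rho/H$ and $C\rho$, so on-policy data and replay mixtures are allowed.
- By Hölder's inequality, it suffices that the ratios $P(\cdot|s,a)/\rho$ have a uniformly bounded moment of some order greater than two.
- Let $\rho$ be uniform on $\{0,1\}^m$. Suppose each action applies an arbitrary bijection, after which each bit flips independently with probability $\lambda\in(0,1/2]$. The Bonami–Beckner inequality gives (A2) with $p=1+(1-2\lambda)^2$ and $C=\sqrt A$. Here the pushforward coefficient is $(2-2\lambda)^m$.

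Let $\tau_{\min}>0$ be a lower bound on the temperatures. Put $\bar\epsilon=\epsilon_{\rm actor}+\epsilon_{\rm critic}+\epsilon_{\rm app}$ and

$$B=H\Big(\frac1{\tau_{\min}}+\log A\Big),\quad \Gamma=C^{\frac{2p}{2-p}},\quad M=15AC^3H(H\Gamma)^pB^{p-1},\quad r=(32M)^{-\frac1{2-p}}.\tag{3}$$

The key step is that one iteration raises the error to the power $2/p>1$, despite the projection onto $\Pi$.

**Lemma 4.1 (Superlinear Error Reduction).** *Under (A1)–(A3),*

$$\big\|u_{\tau_k}^{\pi^{(k+1)}}\big\|_p^p\le M\Big(\bar\epsilon+\big\|u_{\tau_k}^{\pi^{(k)}}\big\|_p^2\Big).$$

The uniform policy has small error at a high temperature, and lowering the temperature gradually keeps the error small. This gives our main theorem. The proofs for this subsection are in Appendix B.

**Theorem 4.2 (Global Convergence of SAC).** *Run Algorithm 1 with*

$$\tau_k=\max\Big\{\tau_{\min},\ \frac Hr(1+\alpha)^{-k}\Big\},\qquad\alpha=\frac r{2H\log A}.$$

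*If (A1)–(A3) hold with $\bar\epsilon\le r^2$, then for every $k\le K$,*

$$\delta_{\tau_k}(\pi^{(k)})\le r\qquad\text{and}\qquad V^{\pi^{(k)}}_\rho-V^\star_\rho\le2\tau_kH\log A .$$

For $p=1$, the constant $M=15AC^5H^2$ does not depend on $\tau_{\min}$. The last iterate then converges linearly, at a rate independent of the target accuracy. For SAC-MC, Assumption (A1) can be verified from samples.

**Corollary 4.3 (Sample Complexity).** *Let $\epsilon,\xi\in(0,1/2)$ and $\tau_{\min}=\epsilon/(2H\log A)$. Suppose $\Pi$ is finite and (A2) and (A3) hold for the schedule above, with $\epsilon_{\rm app}\le r^2/2$. Run SAC-MC with*

$$K=\Big\lceil\frac2\alpha\log\frac H{r\tau_{\min}}\Big\rceil,\qquad n=\Big\lceil\frac{128A^2B^2}{r^4}\log\frac{2K|\Pi|}\xi\Big\rceil .$$

*Then $V_\rho^{\pi^{(K)}}-V^\star_\rho\le\epsilon$ with probability at least $1-\xi$.*

For each fixed $p<2$, the number $nK$ of trajectories is polynomial in $A$, $C$, $H$, $1/\epsilon$ and $\log(|\Pi|/\xi)$. For $p=1$ it is $\mathrm{poly}(A,C,H)\,\epsilon^{-2}\log(|\Pi|/\xi)$, up to logarithms of $1/\epsilon$.

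The constant $M$ sets how accurate the class must be for SAC to track the optimum. It does not multiply the leading term of the final error, as a few more on-policy iterations show.

**Theorem 4.4 (Sharp Oracle Inequality).** *Suppose $P(\cdot|s,a)\le C\rho$ for all $s,a$, and take $p=1$ in (3). Run Algorithm 1 at a constant temperature $\tau$ with $\nu^{(k)}=d_\rho^{\pi^{(k)}}$. Start from a policy with $\delta_\tau(\pi^{(0)})\le r$, such as the one given by Theorem 4.2. If (A1) and (A3) hold with $0<\bar\epsilon\le r^2$, and $K\ge1+\log_2\log_2(1/\bar\epsilon)$, then*

$$\sqrt{\delta_\tau(\pi^{(K)})}\le\sqrt{\epsilon_{\rm app}}+\sqrt{H\epsilon_{\rm actor}}+\sqrt{2H\epsilon_{\rm critic}}+M^2\bar\epsilon .$$

In particular, let $\epsilon_{\rm actor}=\epsilon_{\rm critic}=0$ and $\epsilon_{\rm app}=\min_{\pi\in\Pi}\delta_\tau(\pi)$. The regularized suboptimality of SAC is then within a factor $(1+M^2\sqrt{\epsilon_{\rm app}})^2$ of the best in the class, even though the class may be nonconvex.

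### 4.2 Analysis at a Single Temperature

In finite-horizon problems the last layer provides a starting point for Lemma 4.1, so no schedule is needed. The proofs for this subsection are in Appendix C.

**Theorem 4.5 (Finite Horizon).** *Consider an undiscounted MDP with $H$ layers, in which trajectories can be started from distributions $\mu_1,\dots,\mu_H$ on the layers. Suppose the initial distribution is at most $C_0\mu_1$, and $P(\cdot|s,a)\le C_0\mu_{h+1}$ for $s$ in layer $h<H$. Let $\epsilon,\xi\in(0,1/2)$, and let the finite class $\Pi=\Pi_1\times\dots\times\Pi_H$ contain $\pi^\star_\tau$ for $\tau=\epsilon/(2H\log A)$.*

*Then $H$ iterations of SAC-MC at temperature $\tau$, from any initial policy, return an $\epsilon$-optimal policy with probability at least $1-\xi$. They use $\mathrm{poly}(A,C_0,H)\,\epsilon^{-2}\log(|\Pi|/\xi)$ trajectories.*

Any class can be enlarged to a product class at the cost of a factor $H$ in $\log|\Pi|$. The access model and coverage condition are those of the $\exp(\Omega(\sqrt H))$ lower bound of Li (2026). Thus a class containing $\pi^\star_\tau$ can be exponentially more useful than one containing an unregularized optimal policy, even when the objective is unregularized.

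If computation is not a concern, both the schedule and the exploratory initial distribution can be removed.

**Theorem 4.6 (Online Exploration).** *In a discounted MDP with arbitrary $\rho$, suppose $P(\cdot|s,a)\le C\mu$ for all $s,a$ and some unknown distribution $\mu$. Let $\Pi$ be finite and contain $\pi^\star_\tau$ for one given $\tau>0$. For $\epsilon,\xi\in(0,1/2)$, there is an algorithm that returns $\pi\in\Pi$ with $\delta_\tau(\pi)\le\epsilon$ with probability at least $1-\xi$. It uses $\mathrm{poly}(A,C,H,1/\tau,1/\epsilon)\log(|\Pi|/\xi)$ trajectories.*

This condition is called pushforward coverability. It holds with $C=d$ whenever $P$ has rank $d$: take $\mu$ to be the average of a barycentric spanner of the rows. No class of features, models or value functions is needed.

## 5 A Lower Bound without Smoothing

At $p=2$, the inequality in (A2) follows from bounded mismatch of the uniform policy, and Lemma 4.1 no longer contracts. The next theorem shows that no algorithm can handle this case. Its proof is in Appendix D.

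**Theorem 5.1 (Necessity of $p<2$).** *Let $L$ be a sufficiently large integer, $H=L^2$ and $C=576H^3$. There are a finite family of two-action MDPs with discount $1-1/H$ and known classes $(\Pi_\tau)_{\tau>0}$ of size at most $2^L$ with the following properties. In every member of the family:*

- (i) $\pi^\star_\tau\in\Pi_\tau$ *for all* $\tau>0$.
- (ii) $d^\pi_\rho\le C\rho$ *for all* $\pi\in\bigcup_\tau\Pi_\tau$, *and* $\|\bar Pf\|_2\le C\|f\|_2$ *for all* $f\ge0$.

*Yet every algorithm that accesses the MDP through at most $2^{L/4}$ trajectories returns, on some member, a policy $\widehat\pi$ with*

$$\mathbb E\big[V^{\widehat\pi}_\rho-V^\star_\rho\big]\ge\frac1{1000H^2}.$$

*The policy $\widehat\pi$ need not belong to the classes.*

## 6 Conclusions

Entropy regularization allows closure to be replaced by realizability. With a decreasing temperature, SAC achieves this for every smoothing exponent $p<2$, and no algorithm achieves it at $p=2$.

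The analysis has limits. Minimizing the actor loss is treated as an oracle, and the polynomial factors are large and not optimized. We have not verified (A1) for the bootstrapped off-policy critic used in practice. It also remains open whether Theorem 4.6 can be matched using only the actor oracle.

## Appendix A: Related Work

**PMD and SAC with function approximation.** The bounds of Geist et al. (2019), Agarwal et al. (2021), Yuan et al. (2023), Alfano et al. (2023) and Xiong et al. (2024) contain approximation errors evaluated along the iterates. Zorba and Valko (2026) analyze gradient steps for Gaussian actors, with a bias term for fitting the successive targets. Sherman et al. (2025) replace closure by variational gradient dominance over a convex class, which is a condition on the optimization landscape.

**Second-order effects of regularization.** It is classical that the soft policy iteration map has zero derivative at its fixed point (Aguirregabiria and Mira, 2002). Cen et al. (2022) prove local quadratic convergence in the tabular case. Three works are closest to ours in their use of realizability. Foster et al. (2025) use regularization to control error amplification for linear softmax policies, with resets to previously visited states. Ged and Veiga (2024) prove global optimality for log-linear finite-horizon policies. Van der Laan and Kallus (2025) prove local convergence of reweighted soft fitted Q-iteration without Bellman completeness, and propose temperature annealing. Our contribution is a global guarantee for the reverse-KL actor over arbitrary classes, together with the threshold $p<2$.

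**Learning under realizability.** Xie and Jiang (2021) learn from a realizable value class under pushforward concentrability, using a tournament over the class. Mhammedi et al. (2024) use value realizability, coverability conditions and a local simulator. Theorem 4.6 uses the elimination scheme of Jiang et al. (2017). It builds value functions from policies through identity (1), in the spirit of path consistency (Nachum et al., 2017) and structural nested models (Robins, 2004). Its dimension bound is related to the embeddings of pushforward-coverable MDPs in Amortila et al. (2024).

**Lower bounds.** Hiding latent variables behind randomly named states is a standard device (Sekhari et al., 2021; Foster et al., 2022; Krishnamurthy et al., 2025). Theorem 5.1 also draws on the observation of Jia et al. (2024) that the visible dynamics can have much worse coverage than the true ones.

## Appendix B: Convergence Analysis of SAC

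### B.1 Technical Lemmas

*Proof of Lemma 2.1.* Part (b) is immediate from the definitions. Subtract (1), averaged over $a\sim\pi_s$, from $V_\tau^\pi(s)=\langle\pi_s,q^\pi_{\tau,s}+\tau\log\pi_s\rangle$. This gives $u^\pi_\tau=g^\pi_\tau+\gamma P_\pi u^\pi_\tau$. All regularized values lie in $[-\tau H\log A,H]$, so (a) follows. For (c), note that $0\le V^\pi_{\tau'}-V^\pi_\tau\le(\tau-\tau')H\log A$ for every policy, and hence $V^\star_{\tau'}\ge V^\star_\tau$. ∎

The next lemma shows that one-step smoothing controls any number of steps.

**Lemma B.1.** *Under (A2), $\|P_\pi^tf\|_p\le\Gamma\|f\|_p$ for all policies $\pi$, all $t\ge0$ and all $f\ge0$.*

*Proof.* Let $p'\in(2,\infty]$ be conjugate to $p$, and let $w_t=(\rho P_\pi^t)/\rho$. For $f\ge0$,

$$\mathbb E_\rho[w_{t+1}f]=\mathbb E_\rho[w_tP_\pi f]\le C\|w_t\|_2\|f\|_p .$$

By duality, and interpolation with $\|w_t\|_1\le1$,

$$\|w_{t+1}\|_{p'}\le C\|w_t\|_2\le C\|w_t\|_{p'}^{p/2}.$$

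Since $w_0=1$, induction gives $\|w_t\|_{p'}\le C^{2/(2-p)}$.

Now let $\|f\|_p=1$ and $f_t=P_\pi^tf$. Then $\|f_t\|_1=\mathbb E_\rho[w_tf]\le C^{2/(2-p)}$ for all $t$. If $\|f_t\|_p\le\Gamma$, then $\|f_{t+1}\|_2\le C\Gamma$, and interpolation gives

$$\|f_{t+1}\|_p\le\|f_{t+1}\|_1^{2/p-1}\|f_{t+1}\|_2^{2-2/p}\le C^2\Gamma^{2-2/p}=\Gamma .$$

The claim follows by induction. ∎

Fix an iteration $k$. We drop its index and the subscript $\tau_k$, and write $\pi$ and $\pi^+$ for the old and new policies.

**Lemma B.2.** *Under (A1), every $\pi^\circ\in\Pi$ satisfies*

$$\sqrt{\mathbb E_\nu g^{\pi^+}}\le\sqrt{\mathbb E_\nu g^{\pi^\circ}}+\sqrt{\epsilon_{\rm actor}}+\sqrt{2\epsilon_{\rm critic}+5A\,\mathbb E_\nu(\bar Pu^\pi)^2}.$$

*Proof.* Let $z_s=(\widehat q_s-q^\star_s)/\tau$ and $\omega_s=\max_az_{s,a}-\min_az_{s,a}$. By (1), every policy $\pi'$ satisfies

$$L(\pi')=\mathbb E_\nu\big[g^{\pi'}(s)+\langle z_s,\pi'_s-\pi^\star_s\rangle\big]+\text{const},$$

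where the constant does not depend on $\pi'$. Pinsker's inequality gives $|\langle z_s,\pi'_s-\pi^\star_s\rangle|\le\omega_s\sqrt{g^{\pi'}(s)/2}$.

Put $x=\mathbb E_\nu g^{\pi^+}$, $y=\mathbb E_\nu g^{\pi^\circ}$ and $\Omega^2=\mathbb E_\nu\omega_s^2/2$. By (A1) and Cauchy–Schwarz,

$$x-y\le\Omega(\sqrt x+\sqrt y)+\epsilon_{\rm actor}.$$

If $x>\epsilon_{\rm actor}$, dividing by $\sqrt x+\sqrt y$ gives $\sqrt x\le\sqrt y+\Omega+\sqrt{\epsilon_{\rm actor}}$. Otherwise this inequality is trivial.

It remains to bound $\Omega$. By Lemma 2.1(b), the entries of $(q^\pi_s-q^\star_s)/\tau$ lie in $[0,\bar Pu^\pi(s)]$. Hence $\omega_s\le\bar Pu^\pi(s)+\sqrt2\,|\widehat q_s-q^\pi_s|/\tau$. The critic condition in (A1) now gives

$$\Omega^2\le\mathbb E_\nu(\bar Pu^\pi)^2+2\big(2A\,\mathbb E_\nu(\bar Pu^\pi)^2+\epsilon_{\rm critic}\big)\le2\epsilon_{\rm critic}+5A\,\mathbb E_\nu(\bar Pu^\pi)^2 .\qquad∎$$

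### B.2 Proof of Lemma 4.1 and Theorem 4.2

*Proof of Lemma 4.1.* Take $\pi^\circ$ from (A3). By (A2) and Lemma 2.1(a),

$$\mathbb E_\nu g^{\pi^\circ}\le C\epsilon_{\rm app},\qquad\mathbb E_\nu(\bar Pu^\pi)^2\le C^3\|u^\pi\|_p^2 .$$

Square Lemma B.2 and use $\rho\le H\nu$ to get

$$\|g^{\pi^+}\|_1\le3H\big(C\epsilon_{\rm app}+\epsilon_{\rm actor}+2\epsilon_{\rm critic}+5AC^3\|u^\pi\|_p^2\big)\le15AC^3H\big(\bar\epsilon+\|u^\pi\|_p^2\big).$$

Lemmas 2.1(a) and B.1 give

$$\|u^{\pi^+}\|_p^p\le(H\Gamma)^p\|g^{\pi^+}\|_p^p\le(H\Gamma)^pB^{p-1}\|g^{\pi^+}\|_1 .$$

Combining the last two displays proves the lemma. ∎

*Proof of Theorem 4.2.* We show by induction that $\|u_{\tau_k}^{\pi^{(k)}}\|_p\le r$. The uniform policy maximizes entropy, so $u_{\tau_0}^{\pi^{(0)}}\le H/\tau_0\le r$.

**Step 1.** Suppose the bound holds at $k$. Since $\bar\epsilon\le r^2$ and $Mr^{2-p}=1/32$, Lemma 4.1 gives

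$$\big\|u_{\tau_k}^{\pi^{(k+1)}}\big\|_p^p\le2Mr^2=r^p/16\le(r/4)^p .$$

**Step 2.** We have $1\le\tau_k/\tau_{k+1}\le1+\alpha\le2$. Lemma 2.1(c) therefore gives

$$\big\|u_{\tau_{k+1}}^{\pi^{(k+1)}}\big\|_p\le2\cdot\frac r4+\alpha H\log A=r .$$

This completes the induction, and $\delta_{\tau_k}(\pi^{(k)})\le r$ follows from $\|\cdot\|_1\le\|\cdot\|_p$. Finally, Lemma 2.1(c) with $\tau'=0$ gives

$$V_\rho^{\pi^{(k)}}-V_\rho^\star\le\tau_k(r+H\log A)\le2\tau_kH\log A .\qquad∎$$

### B.3 Proof of Corollary 4.3

Condition on the earlier iterations. Up to a constant independent of $\pi$, the mean of (2) is $L_k(\pi)$ for the exact critic $\widehat q^{(k)}=q^{(k)}$. Since $|Y|\le\tau_kB$, the absolute value of (2) is at most $2AB$.

Apply Hoeffding's inequality and a union bound over $\Pi$ and $k$. With probability at least $1-\xi$, (A1) holds throughout with $\epsilon_{\rm critic}=0$ and

$$\epsilon_{\rm actor}=4AB\sqrt{\frac{2\log(2K|\Pi|/\xi)}n}\le\frac{r^2}2 .$$

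Since $\log(1+\alpha)\ge\alpha/2$, we have $\tau_K=\tau_{\min}$. Theorem 4.2 completes the proof. ∎

### B.4 Proof of Theorem 4.4

**Step 1.** Write $\delta_k=\delta_\tau(\pi^{(k)})$. Lemma 4.1 gives $M\delta_{k+1}\le M^2\bar\epsilon+(M\delta_k)^2$. Since $M\delta_0\le2^{-5}$ and $M^2\bar\epsilon\le2^{-10}$, induction yields

$$M\delta_k\le2M^2\bar\epsilon+2^{-2^k-1}.$$

Let $R=3M\bar\epsilon$, and take $\pi^\circ$ from (A3). Each of $\pi^{(K-1)}$, $\pi^{(K)}$ and $\pi^\circ$ then has $\delta_\tau\le R$.

**Step 2.** Stop a trajectory at an independent time $t\ge0$ with law $(1-\gamma)\gamma^t$. By the chain rule and Lemma 2.1(a), the KL divergence between the stopped trajectories of $\pi$ and $\pi^\star_\tau$ equals $\delta_\tau(\pi)$. The last state-action pair has law $x^\pi(s,a)=d^\pi_\rho(s)\pi(a|s)$. By Pinsker's inequality, any two policies $\pi,\pi'$ among the three in Step 1 satisfy $\mathrm{TV}(x^\pi,x^{\pi'})\le\sqrt{2R}$.

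Now use $d^\pi_\rho=(1-\gamma)\rho+\gamma x^\pi P$ and $0\le P(\cdot|s,a)\le C\rho$. We obtain

$$d^\pi_\rho\le d^{\pi'}_\rho+C\sqrt{2R}\,\rho\le(1+\zeta)\,d^{\pi'}_\rho,\qquad\zeta:=CH\sqrt{2R}\le1 .$$

**Step 3.** Apply Lemma B.2 to the last iteration, where $\bar Pu^{\pi^{(K-1)}}\le CR$. Use $\delta_\tau(\pi)=H\,\mathbb E_{d^\pi_\rho}g^\pi$, and change measure on both sides by Step 2:

$$\sqrt{\delta_K}\le(1+\zeta)\Big(\sqrt{\epsilon_{\rm app}}+\sqrt{H\epsilon_{\rm actor}}+\sqrt{2H\epsilon_{\rm critic}}+\sqrt{5AH}\,CR\Big).$$

The first three terms in parentheses sum to at most $2\sqrt{H\bar\epsilon}$. The right side therefore exceeds their sum by at most

$$2\zeta\sqrt{H\bar\epsilon}+2\sqrt{5AH}\,CR\le\big(5CH^{3/2}\sqrt M+14\sqrt{AH}\,CM\big)\bar\epsilon\le M^2\bar\epsilon,$$

where we used $M=15AC^5H^2$ and $A\ge2$. ∎

## Appendix C: Analysis at a Single Temperature

### C.1 Proof of Theorem 4.5

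Use the training distribution $\rho=\frac1H\sum_h\mu_h$, and discard states outside its support, which are never visited. Set $P=0$ on the last layer. Then (A2) holds with $p=1$ and $C=HC_0$. Lemmas 2.1, B.1 and B.2 hold with $\gamma=1$, because each sum over time has at most $H$ terms.

For $Y$, use $c(s_0,a_0)$ plus the sum of the later regularized costs. Then $|Y|\le\tau B$. Take $n$ as in Corollary 4.3 with $K=H$. As in Section B.3, with probability at least $1-\xi$, every actor step is $r^2/2$-optimal for the exact critic.

Let $\mathcal S_k$ be the union of the last $k$ layers, and put $r_k=\|u^{\pi^{(k)}}_\tau\mathbf 1_{\mathcal S_k}\|_1$, so that $r_0=0$. We use three facts.

- Replacing $\pi^{(k+1)}$ by $\pi^\star_\tau$ on $\mathcal S_{k+1}$ gives a member of the product class. Hence the part of the loss coming from $\mathcal S_{k+1}$ is at most that of $\pi_\tau^\star$ plus $r^2/2$.
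- On $\mathcal S_{k+1}$, the function $\bar Pu_\tau^{\pi^{(k)}}$ depends only on the values of $u_\tau^{\pi^{(k)}}$ on $\mathcal S_k$.
- On $\mathcal S_{k+1}$, the function $u_\tau^{\pi^{(k+1)}}$ depends only on the values of $g_\tau^{\pi^{(k+1)}}$ on $\mathcal S_{k+1}$.

The proofs of Lemmas B.2 and 4.1, with expectations restricted to $\mathcal S_{k+1}$, therefore give $r_{k+1}\le M(r^2+r_k^2)$. By induction, $r_H\le r$. The initial distribution is at most $C\rho$, so Lemma 2.1(c) bounds the suboptimality by $\tau(Cr+H\log A)\le\epsilon$. ∎

### C.2 Proof of Theorem 4.6

**Step 1: each policy induces a value function.** Let $B=H(1/\tau+\log A)$ and $G=HB$. By (1), all probabilities of $\pi^\star_\tau$ are at least $e^{-B}$. Discard the members of $\Pi$ that lack this property.

For $\pi\in\Pi$, put $\tilde c^\pi=c/\tau+\log\pi$, so that $|\tilde c^\pi|\le B$. Let $W^\pi(s,a)$ and $W^\pi(s)$ be the unregularized action value and value of the *uniform* policy for the cost $\tilde c^\pi$. Define

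$$e^\pi(s)=\sum_a\pi(a|s)W^\pi(s,a)-W^\pi(s),\qquad|e^\pi(s)|\le2G .$$

Since $W^\pi(s,a)=\tilde c^\pi(s,a)+\gamma PW^\pi(s,a)$, telescoping along a trajectory of $\pi$ gives

$$\mathbb E_\rho V^\pi_\tau/\tau=\mathbb E_\rho W^\pi+H\,\mathbb E_{d^\pi_\rho}e^\pi .\tag{4}$$

For $\pi=\pi^\star_\tau$, identity (1) says that $\tilde c^\pi=(V_\tau^\star-\gamma PV_\tau^\star)/\tau$. In this case $W^\pi(s,a)=V^\star_\tau(s)/\tau$ for every $a$, and $e^\pi=0$.

These quantities can be estimated for all $\pi$ at once. Given $s_0\sim\nu$, play uniform actions until a time $t\ge0$ with law $(1-\gamma)\gamma^t$. Then

$$H\tilde c^\pi(s_t,a_t)\qquad\text{and}\qquad\big(A\pi(a_0|s_0)-1\big)H\tilde c^\pi(s_t,a_t)$$

are unbiased for $\mathbb E_\nu W^\pi$ and $\mathbb E_\nu e^\pi$, respectively. Both are bounded by $AG$.

**Step 2: the algorithm.** Set

$$\sigma=\frac\epsilon{16HG},\qquad K=\Big\lceil\frac{AC^2}{\sigma^2}\Big\rceil,\qquad\zeta=\frac{\sigma G}{2\sqrt K}\le\frac\epsilon{32H}.$$

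Let $\nu_0=\rho$, and estimate $\mathbb E_\rho W^\pi$ and $\mathbb E_\rho e^\pi$ for all $\pi$. In round $k=1,\dots,K$, proceed as follows.

1. Choose $\pi_k$ minimizing $\widehat{\mathbb E}_\rho W^\pi$ subject to $|\widehat{\mathbb E}_{\nu_j}e^\pi|\le\zeta$ for all $0\le j<k$.
2. Let $\nu_k=d_\rho^{\pi_k}$, which is sampled by running $\pi_k$ for a geometric time. Estimate $\mathbb E_{\nu_k}e^\pi$ for all $\pi$.
3. If $\widehat{\mathbb E}_{\nu_k}e^{\pi_k}\le\epsilon/(2H)$, return $\pi_k$.

Use $O(A^2G^2\zeta^{-2}\log(K|\Pi|/\xi))$ trajectories per round. With probability at least $1-\xi$, all estimates are then accurate to $\zeta$. On this event $\pi^\star_\tau$ is always feasible. By (4), a returned policy has $\delta_\tau(\pi_k)\le2\zeta+\epsilon/2+H\zeta\le\epsilon$.

**Step 3: termination.** Suppose no round returns. Work in $L_2(\mu)$, and put $e_k=e^{\pi_k}$ and $v_j=\gamma(x^{\pi_j}P)/\mu$, with $x^\pi$ as in Section B.4. Then $\langle v_j,e_k\rangle=\mathbb E_{\nu_j}e_k-(1-\gamma)\mathbb E_\rho e_k$. Hence

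$$|\langle v_j,e_k\rangle|\le4\zeta\quad(1\le j<k),\qquad\langle v_k,e_k\rangle\ge\frac\epsilon{2H}-3\zeta\ge4\sigma G .$$

Let $\Sigma_k=\sigma^2I+\sum_{1\le j<k}v_j\otimes v_j$. Then

$$\langle e_k,\Sigma_ke_k\rangle\le4\sigma^2G^2+16K\zeta^2=8\sigma^2G^2 .$$

Cauchy–Schwarz gives $\langle v_k,\Sigma_k^{-1}v_k\rangle\ge2$. Each round therefore at least triples the determinant, so

$$\log\det(\Sigma_{K+1}/\sigma^2)\ge K\log3 .\tag{5}$$

For an upper bound, let $\lambda(s,a)=(1-\gamma)\rho(s)+\gamma C\mu(s)$. This measure dominates every $x^\pi$ and has mass at most $AC$. The densities $y_j=x^{\pi_j}/\lambda$ have norm at most one in $L_2(\lambda)$.

We have $v_j=Ty_j$, where $T:L_2(\lambda)\to L_2(\mu)$ has kernel $\gamma P(s'|s,a)/\mu(s')$. Its squared Hilbert–Schmidt norm is at most

$$\sum_{s,a}\lambda(s,a)\sum_{s'}\frac{P(s'|s,a)^2}{\mu(s')}\le AC^2 .$$

The trace norm of a product is at most the product of the Hilbert–Schmidt norms. So the singular values $\beta_i$ of $[v_1,\dots,v_K]=T[y_1,\dots,y_K]$ sum to at most $C\sqrt{AK}$. Since $\log(1+x^2)\le x$ for $x\ge0$,

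$$\log\det(\Sigma_{K+1}/\sigma^2)=\sum_i\log(1+\beta_i^2/\sigma^2)\le C\sqrt{AK}/\sigma\le K .$$

This contradicts (5). ∎

## Appendix D: Proof of Theorem 5.1

### D.1 Construction

Let $N=2^L$, $\kappa=1/H$ and $b_h=\kappa2^{-h/L}$. The actions are $0$ and $1$. States have levels $1,\dots,H$, and each step increases the level by one. Costs are incurred only at level $H$, which is followed by an absorbing state. Every *hint* below is a fresh fair bit.

**Public states.** A public state $(h,z,\sigma)$ has a bit $z$ and a hint $\sigma$. If $z=1$ and the action equals $\sigma$, the next bit is $1$ with probability $1-\kappa$. Otherwise it is $1$ with probability $(1-\kappa)(\kappa+b_{h+1})$. The cost at level $H$ is $1-z$. Together with the absorbing state, these states form a small MDP $\mathcal P$.

**Private states.** A private state has a level $h$ and, for each $j\in[N]$, a hint $\sigma_j$ and a timer $y_j\in\{0,\dots,L\}$. Put $z_j=\mathbf 1\{y_j>0\}$. An action *sustains* coordinate $j$ if $z_j=1$ and the action equals $\sigma_j$.

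A *fresh timer* has the law of $\min\{X,L\}$, where $X\ge1$ is geometric with parameter $\kappa$. Each of its $L$ values has probability at least $\kappa/2$. To *exit* is to move to a public state at the next level whose bit is $1$ with probability $1-\kappa$.

**The null MDP $\mathcal M_0$.** From a private state at level $h<H$, the process exits with probability $\kappa$. Otherwise the coordinates are updated independently:

- The timer of a sustained coordinate decreases by one.
- Any other coordinate receives a fresh timer with probability $b_{h+1}$, which we call a *birth*, and timer $0$ otherwise.

Private states at level $H$ have cost $1$.

**The MDPs $\mathcal M_i$, $i\in[N]$.** The transitions are those of $\mathcal M_0$ unless coordinate $i$ is sustained. In that case the process exits if and only if $y_i=1$. If it does not exit, then $y_i$ becomes $0$ with probability $\kappa$ and decreases by one otherwise. The other coordinates are updated as in $\mathcal M_0$. Private states at level $H$ have cost $1-z_i$.

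**The initial distribution.** Let $m_1$ be the law of a timer that is fresh with probability $b_1$ and zero otherwise. Let $m_h$ be its law at level $h$ under the coordinate update of $\mathcal M_0$, when action $0$ is always played and there are no exits.

The distribution $\rho$ puts half its mass uniformly on the $4H+1$ states of $\mathcal P$. With the other half it draws a uniform level $h$ and a private state with independent timers from $m_h$.

**Hiding the timers.** Append a fresh uniform label $w\in[W]$ to each private state. For each pattern $z=(z_j)_j$, rename the pairs $(y,w)$ having that pattern by a permutation. The learner sees $(h,z,\sigma)$ and the renamed pair. The family consists of all $\mathcal M_i$, $i\in[N]$, with all choices of permutations.

**The classes.** Let $\phi_j$ map a private state to $(h,z_j,\sigma_j)$ and fix the states of $\mathcal P$. The class $\Pi_\tau$ consists of the regularized optimal policy of $\mathcal P$ composed with $\phi_j$, for $j\in[N]$. It does not depend on $i$ or on the permutations.

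### D.2 Realizability and Coverage

In $\mathcal M_i$, the cost and the law of the next value of $\phi_i$ depend only on the current value of $\phi_i$ and the action, and they agree with those of $\mathcal P$. Indeed, if $i$ is sustained, the next bit is $1$ with probability $1-\kappa$ whether or not the process exits. Otherwise this probability is $\kappa(1-\kappa)+(1-\kappa)b_{h+1}$. The solution of the regularized Bellman equation of $\mathcal P$ therefore lifts to $\mathcal M_i$. This proves (i).

For (ii), the labels and the renaming play no role. The probability $a_h=1-m_h(0)$ satisfies $a_{h+1}\le a_h/2+b_{h+1}$, so $a_h\le4b_h$ by induction. Under the process defining $m_h$, a coordinate is unsustained with probability at least $1/2$. Hence

$$m_h(0)\ge\tfrac12,\qquad m_h(y)\ge\kappa b_h/4\quad(1\le y\le L).\tag{6}$$

Start at a private state of level $h_0\le h$, and draw all birth coins in advance. Let $E_l$ be the event that a birth coin of coordinate $l$ succeeds at some level in $(h-L,h]$ after $h_0$, or that $h_0>h-L$ and the initial timer of $l$ is positive. Under any policy, a positive timer $y_l$ at level $h$ implies $E_l$. The events $E_l$ are independent, and

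$$\Pr(E_l)\le2Lb_h+8b_h\le6Lb_h .\tag{7}$$

Consider a policy that depends only on $\phi_j$. Condition on its actions, the exit events and coordinates $i$ and $j$. The other hints match the actions independently with probability $1/2$, so the other timers at level $h$ are independent with law $m_h$. All current hints are uniform and independent of the timers.

By (6) and (7), each of coordinates $i$ and $j$ contributes a factor of at most $24L/\kappa=24L^3$ to the density with respect to $m_h^{\otimes N}$. Summing over the at most $H$ starting levels and multiplying by $1-\gamma$ gives $d^\pi_\rho\le576H^3\rho$ on private states. The same bound holds on the remaining states, where $\rho\ge1/(10H)$.

This argument also covers the uniform policy. Since $\gamma(1-\gamma)\rho P_{\rm unif}\le d_\rho^{\rm unif}$, Jensen's inequality gives

$$\|\bar Pf\|_2^2\le2\,\mathbb E_\rho P_{\rm unif}(f^2)\le2304H^4\|f\|_2^2\le C^2\|f\|_2^2 .$$

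This proves (ii).

### D.3 The Value Gap

Let $v_h(z)$ be the least probability of incurring cost $1$ in $\mathcal P$ from level $h$ and bit $z$. It is attained by following the hints, and

$$v_h(0)-v_h(1)=\prod_{t=h+1}^H(1-\kappa)(1-\kappa-b_t)\ge0 .$$

In $\mathcal M_0$, a private state moves to a public state with bit $1$ with probability $\kappa(1-\kappa)$. This is less than the corresponding probability from a public state with bit $0$. By backward induction, every strategy started at a private state of level $h$ incurs cost $1$ with probability at least $v_h(0)$.

In $\mathcal M_i$, the optimal probability from such a state is $v_h(z_i)$, and the optimal value $V_\rho^\star$ does not depend on $i$. Consider only the advantage at private initial states with $h=1$ and $z_i=1$. For large $L$, every strategy in $\mathcal M_0$ has expected discounted cost at least

$$V^\star_\rho+\frac{b_1}{2H}(1-\kappa)^{2H}(1-2\kappa)^H\ge V^\star_\rho+\frac{e^{-5}}{4H^2}\ge V^\star_\rho+\frac1{600H^2}.\tag{8}$$

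### D.4 Indistinguishability

Choose $i$ and the permutations uniformly at random. After the algorithm's $n\le2^{L/4}$ trajectories, run its output policy for one more trajectory.

**Removing the names.** Drawing the labels $w$ without replacement changes the law of the interaction by at most $((n+1)H)^2/W$ in total variation. After this change, each new name is uniform among the unused names of its pattern, whatever the timers are. The learner could therefore simulate the names itself. Taking $W$ large, we may assume that it sees only $(h,z,\sigma)$, at the price of an additive error $o(H^{-2})$.

**Coupling.** Generate each private initial state by running the coordinates from level $1$ with fictitious actions $0$, as in the definition of $m_h$. Reveal the timers lazily. At each sustained step a timer expires with conditional probability $\kappa$, except at the $L$-th consecutive sustained step, when it expires surely.

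Suppose $i$ is sustained, but not for the $L$-th consecutive time. In $\mathcal M_0$, expiry sets $z_i$ to zero and an independent $\kappa$-coin causes an exit. In $\mathcal M_i$ these two roles are exchanged, so the visible outcome has the same law. The two interactions can therefore be coupled to agree until one of the following occurs:

1. The hints of coordinate $i$ match the actions, fictitious or real, at $L$ consecutive levels.
2. A private state with $z_i=1$ is reached at level $H$.

**The probability of disagreement.** We bound these events for one trajectory of $\mathcal M_0$, whose law does not depend on $i$. Draw the hints of all levels in advance and fix a window of $L$ levels. For $\omega\in\{0,1\}^L$, let $F_\omega$ be the fraction of coordinates whose hints in this window spell $\omega$. However the actions are chosen, the expected fraction of matching coordinates is at most

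$$\mathbb E\max_\omega F_\omega\le\Big(\sum_\omega\mathbb EF_\omega^2\Big)^{1/2}\le\big(2^{-L}+1/N\big)^{1/2}=\sqrt2\cdot2^{-L/2}.$$

There are at most $H$ windows. By (7), the second event has probability at most $6Lb_H=6\cdot2^{-L}/L$. Averaged over $i$, the coupling thus fails during the $n+1$ trajectories with probability at most $2(n+1)H2^{-L/2}=o(H^{-2})$.

The discounted cost of the last trajectory lies in $[0,1]$. By (8), the expected suboptimality of the output, averaged over the family, is at least

$$\frac1{600H^2}-o(H^{-2})\ge\frac1{1000H^2}$$

for large $L$. Some member of the family attains this bound. ∎
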